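# Global Stability of Noisy CP Tensor Recovery and the Rank Threshold $p^{d-2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A CP model is fitted by least squares and then interpreted term by term. This is justified if every decomposition that fits well has nearly the right terms. We determine the ranks $r$ for which this holds, for order-$d$ tensors of side $p$ with random factors and comparable weights. If $r=O(p^{d-2})$, every decomposition with about $r$ terms and relative error $\varepsilon$ below a small constant contains 99% of the true components, each to relative error $O(\varepsilon)$. The competing terms may be arbitrarily large and ill-conditioned, and no constant depends on $p$. If $r\gg p^{d-2}$, some decompositions of length at most $r$ have vanishing relative error and no term correlated with any true component. The Khatri–Rao spans nevertheless remain stable up to rank $cp^{d-1}$. For tensor decomposition and tensor-on-tensor regression with $r=O(p^{d-2})$, it follows that every fit as good as the truth recovers almost all components at the optimal rate, whatever its initialization.

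## 1 Introduction

The CP decomposition writes a tensor of order $d\ge3$ as a sum of rank-one terms,
$$
\mathcal T=\sum_{i=1}^r\mathcal T_i,\qquad \mathcal T_i=\lambda_i\,u_{1,i}\otimes\cdots\otimes u_{d,i},\qquad u_{l,i}\in\mathbb S^{p-1}. \tag{1}
$$
It is used in chemometrics, neuroscience and latent variable modeling because the terms are typically unique and can therefore be given a meaning. For generic factors, uniqueness holds up to ranks of order $p^{d-1}$ [3, 4].

Given noisy linear measurements $\mathcal Y=\mathcal A(\mathcal T)+\mathcal E$, one estimates the terms by least squares over a product of Segre manifolds. Xu and Han [1] proved that Riemannian gradient descent and Gauss–Newton reach the statistical error when started near the true terms. A local theorem cannot say what else fits the data. The least-squares problem may have no minimizer, and minimizing sequences may contain huge terms that nearly cancel [10, 11]. An analyst who has obtained a small residual needs the answer to a global question: *does a good fit force the right components?*

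We answer this question for random factors.

1. We prove **dimension-free global stability** for $r=O(p^{d-2})$. It holds at constant relative error, against all competing decompositions, with linear dependence on the error.
2. We show that **$p^{d-2}$ is the right order**. Beyond it, a good fit can have every component wrong, although the Khatri–Rao spans stay stable up to a constant fraction of the generic rank.
3. We obtain **statistical guarantees for unconstrained CP least squares** in decomposition and regression. They need no initialization, and with a penalty they do not need the rank.

### 1.1 Related Work

Kruskal's theorem [2], its extension by Lovitz and Petrov [13], and generic identifiability [3, 4] concern exact decompositions. Taveira Blomenhofer and Lovitz [12] recently showed that border rank equals rank under Kruskal's condition.

The closest result on approximate decompositions is the robust Kruskal theorem of Bhaskara, Charikar and Vijayaraghavan [5]. It assumes bounded competing factors and an inverse-polynomial error. After grouping modes [6], it reaches ranks of order $p^{\lfloor(d-1)/2\rfloor}$. Condition numbers [7] describe infinitesimal perturbations of one decomposition. Evert and De Lathauwer [8] use matrix pencils to find neighborhoods in which a best approximation exists. Auddy and Yuan [9] obtain dimension-free bounds when both tensors are nearly orthogonally decomposable. We know of no earlier bound that allows growing rank, constant relative error and an unrestricted competitor, even for $r\le p$.

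Other work analyzes particular algorithms, locally [1, 16] or globally [14]. Such guarantees do not cover other fits. In a related symmetric model, low-degree polynomials fail beyond rank $p^{d/2}$ [15]. For $d\ge5$ our threshold lies strictly between that barrier and the identifiability limit.

Our proofs use Warren's bound on sign patterns [17]; related covering bounds for polynomial images appear in [19]. The first stage is a quantitative counterpart of the tangent-space arguments used for generic identifiability [3], and its density lemma adapts the classical porosity argument. The second stage uses near-equality in the Poincaré inequality on the cube, in the spirit of Friedgut, Kalai and Naor [18].

### 1.2 Organization

Section 2 gives the model, Section 3 outlines the method, Section 4 states the results, and Section 5 discusses their limits. The appendices contain the proofs.

**Notation.** We write $[r]=\{1,\dots,r\}$, and $\operatorname{Seg}$ for the set of nonzero rank-one tensors. The $k$-th largest singular value is $\sigma_k$. The orthogonal projector onto a subspace $K$ is $P_K$, and $P^\perp=I-P$.

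## 2 Model and Problem Formulation

**Assumption 2.1.** The factors $u_{l,i}$ are independent and uniform on $\mathbb S^{p-1}$. The weights satisfy $\lambda\le\lambda_i\le\kappa\lambda$ and may depend on the factors.

A *fit of length $\hat r$* is any list $\widehat{\mathcal T}_1,\dots,\widehat{\mathcal T}_{\hat r}\in\operatorname{Seg}$. Its sum is $\widehat{\mathcal T}$ and its unit factors are $\hat u_{l,j}$. The natural scale of $\|\mathcal T\|_{\rm F}$ is $\lambda\sqrt r$. We consider two observation models, each with a noise scale $\varsigma$.

**Tensor Decomposition.** Here $\mathcal A=\mathrm{Id}$, the noise is centered Gaussian with covariance at most $\sigma^2I$, and $\varsigma=\sigma$.

**Tensor-on-Tensor Regression.** We observe $\mathcal Y_m=\langle\mathcal X_m,\mathcal T\rangle_{\rm in}+\mathcal E_m$ for $m\in[n]$, where the contraction is over the first $d_{\rm in}$ modes. The covariates have independent $\mathcal N(0,1)$ entries. The $\mathcal E_m$ are independent centered Gaussians with covariance at most $\sigma^2I$, independent of the covariates. Stacking the observations and dividing by $\sqrt n$ defines $\mathcal Y$, $\mathcal A$ and $\mathcal E$, with $\varsigma=\sigma/\sqrt n$.

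For a penalty constant $\tau$, we call a fit *admissible* if
$$
\|\mathcal Y-\mathcal A(\widehat{\mathcal T})\|_{\rm F}^2+\tau\varsigma^2p\,\hat r\le\|\mathcal Y-\mathcal A(\mathcal T)\|_{\rm F}^2+\tau\varsigma^2p\,r. \tag{2}
$$
When $\hat r=r$, this says that the residual is no larger than that of the truth. Admissible fits always exist, and every global minimizer of the left side is admissible.

## 3 Method

### 3.1 Background: Khatri–Rao Spans

For each mode $l$, let $v_{l,i}=\bigotimes_{k\ne l}u_{k,i}$. Let $V_l$ be the matrix with these columns and $K_l$ their span. Define $\hat v_{l,j}$, $\widehat V_l$ and $\widehat K_l$ in the same way from a fit, and put $\widehat P_l=P_{\widehat K_l}$. Varying the mode-1 factors of a fit sweeps out the whole linear space $\mathbb R^p\otimes\widehat K_1$ without increasing its length.

### 3.2 From the Fit to the Spans

Suppose that many choices of the true factors admit a good fit with $\widehat K_1$ far from $K_1$. Near a density point of these choices, we can move along the true tangent directions and also along $\mathbb R^p\otimes\widehat K_1$. This produces more independent directions than the model has parameters, which contradicts Warren's bound. The argument never differentiates the competing decomposition, so its size and conditioning play no role.

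### 3.3 From the Spans to the Components

Take a sparse random subset $S$ of the fitted terms. When $r=O(p^{d-2})$, their Khatri–Rao span is nearly the span of $|S|$ true vectors. Resampling one mode shows that disjoint subsets select nearly disjoint sets of true vectors. The Poincaré inequality then implies that the selection of a true vector is governed by a single fitted term. This gives the matching, and a dimension count improves its accuracy to the optimal order.

## 4 Theoretical Analysis

### 4.1 Global Stability and the Rank Threshold

**Theorem 4.1 (Stability of the components).** *Fix $d\ge3$, $\kappa,L\ge1$ and $\delta\in(0,1)$. There are $c,C,p_0>0$, depending only on these parameters, with the following property. Let $p\ge p_0$ and $r\le Lp^{d-2}$. With probability at least $1-\delta$, simultaneously for all weights in $[\lambda,\kappa\lambda]$ and all fits with*
$$
\hat r\le(1+c)r,\qquad \|\widehat{\mathcal T}-\mathcal T\|_{\rm F}\le c\lambda\sqrt r,
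$$
*there are a set $I\subseteq[r]$ with $|I|\ge(1-\delta)r$ and an injection $\pi:I\to[\hat r]$ such that*
$$
\max_{i\in I}\|\widehat{\mathcal T}_{\pi(i)}-\mathcal T_i\|_{\rm F}\le C\,\frac{\|\widehat{\mathcal T}-\mathcal T\|_{\rm F}}{\sqrt r}.
$$

An exceptional set is necessary, because a fit may omit a small fraction of the components. The theorem also limits degeneracy: at most $(\delta+c)r$ terms of a good fit can be very large.

Call a fit *spurious* if, for all $i$ and $j$,
$$
|\langle\widehat{\mathcal T}_j,\mathcal T_i\rangle|\le3\sqrt{d\log p/p}\;\|\widehat{\mathcal T}_j\|_{\rm F}\|\mathcal T_i\|_{\rm F}.
$$

**Theorem 4.2 (Instability above the threshold).** *Fix $d\ge3$. Let $s=dp^{d-2}$ and $2s\le r\le p^{d-1}$, and let the weights be deterministic. The following hold with probability $1-o(1)$ as $p\to\infty$.*

*(a) There is a spurious fit of length at most $r$ with $\|\widehat{\mathcal T}-\mathcal T\|_{\rm F}\le\kappa\lambda\sqrt{2s}$.*

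*(b) Let $\mathcal Y=\mathcal T+\mathcal E$, with i.i.d. $\mathcal N(0,\sigma^2)$ noise independent of $\mathcal T$. If $r>32s\kappa^2\lambda^2/(\sigma^2p)$, there is a spurious fit of length at most $r$ with $\|\mathcal Y-\widehat{\mathcal T}\|_{\rm F}<\|\mathcal Y-\mathcal T\|_{\rm F}$.*

The error in (a) is $o(\lambda\sqrt r)$ as soon as $r/p^{d-2}\to\infty$. The range of ranks in Theorem 4.1 therefore cannot be enlarged. The next result identifies what remains stable.

**Theorem 4.3 (Stability of the spans).** *Fix $d\ge3$, $\kappa\ge1$ and $\delta\in(0,1)$. There are $c,C,p_0>0$ such that the following holds for $p\ge p_0$ and $r\le cp^{d-1}$. With probability at least $1-\delta$, for all weights in $[\lambda,\kappa\lambda]$, all fits with $\hat r\le(1+c)r$ and all modes $l$,*
$$
\sigma_{\lceil\delta r\rceil}\big(\widehat P_l^\perp V_l\big)\le C\,\frac{\|\widehat{\mathcal T}-\mathcal T\|_{\rm F}}{\lambda\sqrt r}.
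$$

### 4.2 Implications in Statistics and Machine Learning

In both corollaries, Assumption 2.1 holds, $r\le Lp^{d-2}$ and $p\ge p_0$. The constants $\tau,C,p_0$ depend only on $d,\kappa,L,\delta$.

**Corollary 4.4 (CP tensor decomposition).** *Suppose $\lambda\ge C\sigma\sqrt p$. With probability at least $1-2\delta$, every admissible fit has $|\hat r-r|\le\delta r$, and at least $(1-\delta)r$ true components are matched to distinct fitted terms with*
$$
\|\widehat{\mathcal T}_{\pi(i)}-\mathcal T_i\|_{\rm F}\le C\sigma\sqrt p .
$$

**Corollary 4.5 (CP tensor-on-tensor regression).** *Suppose $n\ge Crp$ and $\lambda\ge C\sigma\sqrt{p/n}$. Then the same conclusion holds with error $C\sigma\sqrt{p/n}$.*

**Remark 4.6.** These rates are optimal, since they are the rates for estimating one factor when all others are known. They agree with the local rates of [1]. For random factors, the incoherence condition of [1] limits the rank to $O(p^{(d-2)/2})$, and the initial relative error must be $O(1/r)$. The corollaries allow the square of that rank and any starting point. On the other hand, [1] analyzes algorithms, allows deterministic factors and controls every component. By Theorem 4.2(b), Corollary 4.4 fails for $r\gg p^{d-2}$ at every large fixed value of $\lambda/(\sigma\sqrt p)$.

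## 5 Discussion and Future Extensions

For random factors, goodness of fit at constant relative error certifies the components exactly when $r=O(p^{d-2})$. This is smaller by a factor of $p$ than the range of exact uniqueness.

The constants come from arguments by contradiction, and we have not estimated them. We give no algorithm for finding an admissible fit. Theorem 4.2 produces spurious fits that beat the truth, but does not show that an exact minimizer is spurious. It remains open whether exact minimizers recover every component, and how far a bound on the fitted weights moves the threshold.

# Appendices

## A Notation

By scaling we take $\lambda=1$ in Appendices B.1 and B.2. We argue along sequences with $p\to\infty$, and $o(1)$ denotes a deterministic null sequence. Assertions about random quantities hold with probability $1-o(1)$. "Most $i$" means all but $o(r)$ indices.

For two distinct modes, let $w_i$ be the tensor product of the factors of $\mathcal T_i$ in the other $d-2$ modes, and let $W$ have columns $w_i$. Independent uniform unit vectors satisfy $\mathbb E\langle u,u'\rangle^2=1/p$ and $\mathbb E\langle u,u'\rangle^8\le105/p^4$. Hence
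$$
\mathbb E\|V_l^\top V_l-I\|_{\rm F}^2\le\frac{r^2}{p^{d-1}},\qquad
\mathbb E\|W^\top W\|_{\rm F}^2\le r+\frac{r^2}{p^{d-2}},\qquad
\mathbb E\sum_{i\ne j}\langle w_i,w_j\rangle^8\le\frac{Cr^2}{p^{4(d-2)}}. \tag{3}
$$
The bound $\mathbb P(|\langle u,u'\rangle|>t)\le2\exp(-pt^2/2)$ gives
$$
\eta:=\max_l\max_{i\ne j}|\langle u_{l,i},u_{l,j}\rangle|=o(1).
$$
We drop the subscript from $v_{1,i}$, $V_1$, $K_1$ and their fitted versions, and identify tensors with their mode-1 unfoldings.

## B Proof of Main Theorems

We begin with Theorem 4.3, which is used in the proof of Theorem 4.1.

### B.1 Proof of Theorem 4.3

Suppose the theorem fails, say in mode 1. Then, along a sequence with $r=o(p^{d-1})$, the following event has probability at least $\delta/d$. There are weights and a fit with $\hat r\le r+o(r)$ such that
$$
s_*:=\sigma_{\lceil\delta r\rceil}(\widehat P^\perp V)>0,\qquad \|\widehat{\mathcal T}-\mathcal T\|_{\rm F}=o(s_*\sqrt r).
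$$
We may take the $\hat v_j$ linearly independent. Indeed, a redundant term can be absorbed into the mode-1 factors of the others without changing $\widehat{\mathcal T}$ or $\widehat K$.

Fix a small $t\in(0,1)$. Below, $C$ and $c$ depend only on $d$ and $\kappa$.

*Step 1 (A polynomial map).* Let $k=dpr$. Realize the factors as $u_{l,i}=x_{l,i}/\|x_{l,i}\|$, with $x\sim\mathcal N(0,I_k/p)$. Write
$$
\Phi_\mu(x)=\sum_i\mu_i\,x_{1,i}\otimes\cdots\otimes x_{d,i},\qquad
F(x,\mu,\hat x,s)=\big(x,\ s\{\Phi_{\mathbf 1}(\hat x)-\Phi_\mu(x)\}\big).
$$
The map $F$ has degree $d+2$ and $k_1=k+r+dp\hat r+1$ variables.

By (3), after discarding an event of probability $o(1)$ we have, in all modes,
$$
\tfrac12\le\|x_{l,i}\|\le2,\qquad \|V_l^\top V_l-I\|_{\rm F}^2=o(r),\qquad \|W^\top W\|_{\rm F}^2=o(pr). \tag{4}
$$
For each remaining $x$ in the event, write $\mathcal T=\Phi_\mu(x)$ with $\mu\in[0,2^d\kappa]^r$, and $\widehat{\mathcal T}=\Phi_{\mathbf 1}(\hat x)$. Put $\varepsilon=\min(t,s_*)$. We call $(\mu,\hat x,\varepsilon)$ a witness for $x$. Since $\|V\|_{\rm F}^2=r$, we have $s_*\le\delta^{-1/2}$, and so
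$$
\|\widehat{\mathcal T}-\mathcal T\|_{\rm F}/\varepsilon=o(\sqrt r). \tag{5}
$$
Let $\widetilde V=V\operatorname{diag}(\lambda_i/\|x_{1,i}\|)$. To the witness we attach the subspace
$$
E=\big\{\big(y,\ (\widehat Vz-\widetilde Vy)/\varepsilon\big):y\in\mathbb R^r,\ z\in\mathbb R^{\hat r}\big\}.
$$
It has dimension $r+\hat r\le3r$ and a basis that is polynomial in $(x,\mu,\hat x,1/\varepsilon)$. Changing the mode-1 factors of $x$ and $\hat x$ moves $F$ by an arbitrary element of $\mathbb R^p\otimes E$.

*Step 2 (A density point).* Classify witnesses by $\hat r$, by $\mu$ up to entrywise precision $t$, and by $E$ using Lemma D.2. There are at most $\exp(Hk)$ classes, with $H$ depending on $t$ but not on $p$. So there is a set $\mathcal B$ of probability at least $\exp(-(H+1)k)$ whose points have witnesses in a single class. It is semialgebraic, hence measurable. Any two of these witnesses satisfy
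$$
\|\mu-\mu'\|\le t\sqrt r,\qquad \|P_E-P_{E'}\|_{\rm F}\le t\sqrt{3r}. \tag{6}
$$
Lemma D.3 gives $x\in\mathcal B$ and $\rho\in[\rho_0,t]$, with $\rho_0>0$ independent of $p$, such that
$$
\mathbb E\operatorname{dist}(x+\rho g,\mathcal B)\le t\rho\sqrt{dr},\qquad g\sim\mathcal N(0,I_k/p).
$$
Fix this $x$ and its witness. Choose $x'=x'(g)$ from a countable dense subset of $\mathcal B$ so that $\mathbb E\|x'-x-\rho g\|\le Ct\rho\sqrt r$. Primes refer to the witness of $x'$.

*Step 3 (A Gaussian vector near the image of $F$).* Let $\Xi\in\mathbb R^{p\times(r+p^{d-1})}$ and $G_2,\dots,G_d\in\mathbb R^{p\times r}$ have independent $\mathcal N(0,1/p)$ entries, independent of $g$. Split $\Xi P_E=(Y_1,Y_2)$ and $\Xi P_{E'}=(Y_1',Y_2')$ according to the two coordinates of $E$. Regard $Y_1$ as an element of $\mathbb R^k$ supported on mode 1. Let $D_l$ denote the derivative in the mode-$l$ factors, and put
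$$
X=(X_1,X_2)=\Big(g+Y_1,\ \ Y_2+\sum_{l\ge2}D_l\Phi_\mu(x)G_l\Big).
$$
Then $\mathbb E\|X\|^2\le Cr$. For $\widetilde F=(F-(x,0))/\rho$, we claim that
$$
\mathbb E\operatorname{dist}\big(X,\widetilde F(\mathbb R^{k_1})\big)\le Ct\sqrt r. \tag{7}
$$

Start from $(x',\mu',\hat x',1/\varepsilon')$. First change the mode-1 factors so that $F$ moves by $\rho(Y_1',Y_2')$. Then subtract $\rho\varepsilon'G_l$ from the mode-$l$ factors of $x'$, for each $l\ge2$. The first coordinate of $\widetilde F$ becomes
$$
(x'-x)/\rho+Y_1'-\varepsilon'(0,G_2,\dots,G_d),
$$
and the second becomes
$$
\frac{\widehat{\mathcal T}'-\mathcal T'}{\rho\varepsilon'}+Y_2'+\sum_{l\ge2}D_l\Phi_{\mu'}(x')G_l+\mathcal R.
$$
The remainder $\mathcal R$ collects the products of at least two increments within one component. Given $g$ and $\Xi$, the contributions of different components are independent and centered. Thus $\mathbb E\|\mathcal R\|_{\rm F}^2\le C\rho^2(r+\mathbb E\|Y_1'\|_{\rm F}^2)\le Ct^2r$.

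Given $g$, we also have
$$
\mathbb E\|\Xi(P_{E'}-P_E)\|_{\rm F}^2=\|P_{E'}-P_E\|_{\rm F}^2,
$$
$$
\mathbb E\|\{D_l\Phi_{\mu'}(x')-D_l\Phi_\mu(x)\}G_l\|_{\rm F}^2\le C(\|x'-x\|^2+\|\mu'-\mu\|^2).
$$
Together with (5), (6), $\varepsilon'\le t$ and $\rho_0\le\rho\le t$, these bounds prove (7) for large $p$.

*Step 4 (Counting directions).* Put $B=\widehat P^\perp\widetilde V/\varepsilon$. The space $E$ is the orthogonal sum of $0\oplus\widehat K$ and the graph of $-B$. The second diagonal block of $P_E$ is therefore
$$
\widehat P+BB^\top(I+BB^\top)^{-1}.
$$
At least $\lceil\delta r\rceil$ singular values of $B$ are $1/2$ or more. So this block dominates $\frac15P_{K^+}$ for a subspace $K^+$ of dimension $\hat r+\lceil\delta r\rceil\le3r$.

Consequently $\operatorname{Cov}(X_2)\succeq JJ^\top/(5p)$, where the columns of $J$ form $d$ groups. The first group is an orthonormal basis of $\mathbb R^p\otimes K^+$. For $l\ge2$, group $l$ consists of the $pr$ tensors with a standard basis vector in mode $l$ and some $v_{l,i}$ in the other modes.

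The nonzero blocks of $J^\top J-I$ have the following squared Frobenius norms:

- within group $l\ge2$, it is $p\|V_l^\top V_l-I\|_{\rm F}^2$;
- between distinct groups $l,l'\ge2$, it is $\|W^\top W\|_{\rm F}^2$;
- between groups $1$ and $l$, it is $\langle P_{K^+},I_p\otimes WW^\top\rangle\le\sqrt{3rp}\,\|W^\top W\|_{\rm F}$.

By (4), each is $o(pr)$. Hence $\operatorname{Cov}(X_2)$ has at least $p(\hat r+\delta r)+(d-1)pr-o(pr)$ eigenvalues above $1/(10p)$.

Since $g$ is independent of $(Y_1,X_2)$, the projection of $X$ onto some subspace of dimension $N\le Ck$ has density at most $(Cp)^{N/2}$, where
$$
N-k_1\ge(d-1)p(r-\hat r)+\delta pr-o(pr)\ge\delta pr/2.
$$
By (7) and Markov's inequality, Lemma D.1(a) applies with $R=C\sqrt r$. Combining it with Lemma D.1(b) gives $(ct)^{k_1}\le(Ct)^N$. Since $k_1\le3dpr$, this is false when $t$ is small in terms of $d,\kappa,\delta$. ∎

### B.2 Proof of Theorem 4.1

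An *instance* is a sequence of models with $r=O(p^{d-2})$, independent uniform factors, and weights between two positive constants. It comes with a fit and a scale $\varepsilon\in(0,1]$ such that
$$
r\le\hat r=r+o(r),\qquad \|\widehat{\mathcal T}-\mathcal T\|_{\rm F}=o(\varepsilon\sqrt r).
$$
The length $\hat r$ is deterministic. The weights, the fit and $\varepsilon$ may depend arbitrarily on the factors and on further randomness.

It suffices to show that every instance has an injection $\pi$ with
$$
\|\widehat{\mathcal T}_{\pi(i)}-\mathcal T_i\|_{\rm F}=o(\varepsilon)\quad\text{for most }i. \tag{8}
$$
To see this, suppose the theorem fails with $c=1/m$ and $C=p_0=m$ for every $m$. Whenever a counterexample exists, select one by semialgebraic choice, and set $\varepsilon=\min\{1/2,\ m\|\widehat{\mathcal T}-\mathcal T\|_{\rm F}/\sqrt r\}$. If its error is zero, take instead any $\varepsilon\le1/2$ below all nonzero distances between true and fitted terms. When no counterexample exists, use the true decomposition. Padding with arbitrarily small terms gives an instance that violates (8).

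By a further arbitrarily small perturbation, we may assume that every $\widehat V_l$ has full column rank. Theorem 4.3, with $\delta\to0$ slowly, shows that in every instance
$$
\text{all but }o(r)\text{ singular values of }\widehat P_l^\perp V_l\text{ are }o(\varepsilon). \tag{9}
$$
Let $\bar V=V(V^\top V)^{-1/2}$, with orthonormal columns $\bar v_i$. By (3), $\|V-\bar V\|_{\rm F}=o(\sqrt r)$. With (9), this gives
$$
\|\widehat P^\perp\bar V\|_{\rm F}=o(\sqrt r),\qquad \|\widehat P-\bar V\bar V^\top\|_{\rm F}=o(\sqrt r). \tag{10}
$$

Steps 1–4 match the factors to accuracy $o(1)$. In these steps we take $\varepsilon=1$ and $\hat r=r$. This loses nothing, because adding $\hat r-r$ fresh random components changes $\mathcal T$ by $o(\sqrt r)$. We also perturb the fit so that $V^\top\widehat V$ is invertible.

*Step 1 (Subsets of the fit select subsets of the truth).* Write $v_i=b_i\otimes w_i$ and $\hat v_j=\hat b_j\otimes\hat w_j$, where $b_i$ and $\hat b_j$ are the mode-2 factors. For $S\subseteq[r]$, let $P_S$ project onto $\operatorname{span}\{\hat v_j:j\in S\}$ and let $R_S$ project onto $\operatorname{span}\{\hat w_j:j\in S\}$. Define
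$$
f_i(S)=\|P_S\bar v_i\|^2,\qquad h_i(S)=\|R_Sw_i\|^2.
$$
Uniformly in $S$,
$$
\sum_if_i(S)=|S|+o(r),\qquad \sum_if_i(S)\{1-h_i(S)\}=o(r). \tag{11}
$$

The first relation follows from (10). For the second, let $N_S=I_p\otimes R_S^\perp$. Since $N_S\widehat PP_S=N_SP_S=0$,
$$
\langle V^\top N_SV,\ \bar V^\top P_S\bar V\rangle=\|N_SV\bar V^\top P_S\|_{\rm F}^2\le\|V\bar V^\top-\widehat P\|_{\rm F}^2=o(r).
$$
The entries of $V^\top N_SV$ are $\langle b_i,b_j\rangle\,w_i^\top R_S^\perp w_j$. Its diagonal is $1-h_i(S)$, and its off-diagonal part has Frobenius norm at most $\eta\|W^\top W\|_{\rm F}=o(\sqrt r)$. Since $\|\bar V^\top P_S\bar V\|_{\rm F}\le\sqrt r$, this proves (11).

Now let $S$ contain each index independently with probability $\beta$, where $1/\beta$ is an integer. The errors in (11) are $O(r)$, so their maxima over $S$ have expectation $o(r)$. We let $\beta\to0$ so slowly that these expectations are $o(\beta^2r)$. We require the same of the finitely many $o(r)$ bounds in Step 2, none of which depends on $\beta$.

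Let $I(S)=\{i:h_i(S)\ge1-\beta\}$ and $\nu=(\sum_{i\ne j}\langle w_i,w_j\rangle^8)^{1/4}$. For $I=I(S)$, the Cauchy–Schwarz and Hölder inequalities give
$$
(1-\beta)|I|\le\langle R_S,W_IW_I^\top\rangle\le|S|^{1/2}\big(|I|+\nu|I|^{3/2}\big)^{1/2}.
$$
Thus $|I|\le(1+4\beta)|S|+2\nu|S||I|^{1/2}$, and hence
$$
|I|\le(1+4\beta)|S|+3\nu|S|^{3/2}+4\nu^2|S|^2.
$$
By (3) and $r=O(p^{d-2})$,
$$
\mathbb E\,\nu^2|S|^2\le Cr\,p^{-2(d-2)}\beta r(1+\beta r)=o(\beta r).
$$
By Cauchy–Schwarz the middle term also has expectation $o(\beta r)$. So $\mathbb E|I(S)|\le(1+o(1))\beta r$.

On the other hand, (11) gives $\mathbb E\sum_{i\notin I(S)}f_i(S)=o(\beta r)$ and $\mathbb E\sum_if_i(S)=(1+o(1))\beta r$. Therefore
$$
\mathbb E\sum_i\big|f_i(S)-\mathbf 1\{i\in I(S)\}\big|=o(\beta r). \tag{12}
$$

*Step 2 (Resampling separates complementary subsets).* We show that
$$
\mathbb E\sum_{i\in I(S)}f_i(S^c)=o(\beta r). \tag{13}
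$$
Write $\widehat P\bar V=\sum_j\hat v_j\phi_j^\top$. The $\phi_j$ form a basis of $\mathbb R^r$. Let $Q_S$ project onto $\operatorname{span}\{\phi_j:j\in S\}$, and put $q_i=(Q_S)_{ii}$.

The range of $\widehat P\bar VQ_S^\perp$ lies in the range of $P_{S^c}$. Both $P_{S^c}$ and $Q_S^\perp$ have rank $r-|S|$. It follows that
$$
\|P_{S^c}\bar VQ_S\|_{\rm F}^2=\|P_{S^c}\bar V\|_{\rm F}^2-\|\widehat P\bar VQ_S^\perp\|_{\rm F}^2\le\|\widehat P^\perp\bar V\|_{\rm F}^2.
$$
Splitting $\bar V=\bar VQ_S+\bar VQ_S^\perp$ yields
$$
\sum_{i\in I(S)}f_i(S^c)\le2\|\widehat P^\perp\bar V\|_{\rm F}^2+2\sum_{i\in I(S)}(1-q_i). \tag{14}
$$

To bound the last sum, draw a fresh matrix $G$ with independent columns $g_i\sim\mathcal N(0,I_p/p)$. Consider
$$
\mathcal T'=\sum_ig_i\otimes v_i=GV^\top,\qquad \widehat{\mathcal T}'=\sum_jG\phi_j\otimes\hat v_j=G\bar V^\top\widehat P.
$$
This is another instance, because $\mathbb E_G\|\widehat{\mathcal T}'-\mathcal T'\|_{\rm F}^2=\|V-\widehat P\bar V\|_{\rm F}^2=o(r)$. The vectors $G\phi_j\otimes\hat w_j$ are almost surely independent, since $(G\phi_j)_j$ has a density and $\widehat V_2$ has full column rank.

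Apply Step 1 to this instance with modes 1 and 2 exchanged. The vectors $w_i$ and $\hat w_j$ are unchanged, and so is $I(S)$. Let $P_S'$ project onto $\operatorname{span}\{G\phi_j\otimes\hat w_j:j\in S\}$. The vectors $g_i\otimes w_i$ differ from their orthonormalized versions by $o(r)$ in expected total squared norm. So (12) gives
$$
\mathbb E\sum_{i\in I(S)}\|(P_S')^\perp(g_i\otimes w_i)\|^2=o(\beta r). \tag{15}
$$

Condition on the original instance, on $S$ and on $GQ_S$. This fixes $P_S'$, while $g_i$ remains Gaussian with covariance $(1-q_i)I_p/p$. The $i$-th term of (15) therefore has conditional mean at least
$$
1-q_i-p^{-1}\langle P_S',I_p\otimes w_iw_i^\top\rangle.
$$
The subtracted terms sum to at most $\sqrt{r/p}\,\|W^\top W\|_{\rm F}$, whose expectation is $o(r)$. Hence $\mathbb E\sum_{i\in I(S)}(1-q_i)=o(\beta r)$, and (14) proves (13).

*Step 3 (One fitted term governs each true component).* Let $\chi_i(S)=\mathbf 1\{f_i(S)>\frac12>f_i(S^c)\}$. Partition $[r]$ uniformly at random into $1/\beta$ labeled blocks, each distributed as $S$. Since $f_i$ is monotone, at most one block has $\chi_i=1$. Thus $\mathbb E_S\chi_i\le\beta$.

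Pointwise,
$$
|f_i(S)-\chi_i(S)|\le2\big|f_i(S)-\mathbf 1\{i\in I(S)\}\big|+2\cdot\mathbf 1\{i\in I(S)\}f_i(S^c).
$$
By (11)–(13) and Markov's inequality, most $i$ satisfy $\mathbb E_S|f_i-\chi_i|=o(\beta)$ and $\mathbb E_S\chi_i=(1-o(1))\beta$. For these indices, $\operatorname{Var}_Sf_i=(1+o(1))\beta$.

Put $\partial_jf_i(S)=f_i(S\cup\{j\})-f_i(S\setminus\{j\})\in[0,1]$ and $M_{ij}=\mathbb E_S\partial_jf_i$. Adding $j$ to a set increases its projector by a rank-one projector. So $\sum_iM_{ij}\le1$ for every $j$.

For any function $f$ of $S$,
$$
\frac{2\operatorname{Var}_Sf}{\beta(1-\beta)}\le\sum_j\big\{\mathbb E_S(\partial_jf)^2+(\mathbb E_S\partial_jf)^2\big\}.
$$
Indeed, expand $f$ in the orthonormal Fourier basis of the product measure. After multiplication by $\beta(1-\beta)$, the right side gives each squared coefficient of degree $m\ge1$ the weight $m+\mathbf 1\{m=1\}\ge2$.

Hence $\sum_j(M_{ij}+M_{ij}^2)\ge2-o(1)$ for most $i$. These rows of $M$ have sum at least $1-o(1)$, while all entries of $M$ sum to at most $r$. Most rows therefore have sum $1+o(1)$ and sum of squares at least $1-o(1)$. Each such row has an entry
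$$
M_{i,\pi(i)}\ge1-o(1).
$$
The map $\pi$ is injective because the column sums are at most one.

*Step 4 (The matched factors are close).* By (3) and $r=O(p^{d-2})$,
$$
\sum_i\mathbb E_Sh_i(S)\le\sqrt{\beta r}\,\|W^\top W\|_{\rm F}=o(r).
$$
So for most $i$, with $j=\pi(i)$, there is a set $S$ such that $h_i(S)\le1/2$ and $f_i(S\cup\{j\})\ge1-o(1)$. Also $\|v_i-\bar v_i\|=o(1)$ for most $i$. Thus
$$
b_i\otimes w_i=\alpha\,\hat b_j\otimes\hat w_j+z+o(1)
$$
for a scalar $\alpha$ and some $z\in\mathbb R^p\otimes\operatorname{range}(R_S)$.

Contract this relation with $R_S^\perp w_i$. The term $z$ vanishes, however large it is. We find that $\{1-h_i(S)\}b_i$ is within $o(1)$ of the line through $\hat b_j$.

The map $\pi$ is defined through the $f_i$ alone. This step therefore applies with any mode $l\ge2$ in place of mode 2, and with the same $\pi$.

*Step 5 (Accuracy $o(\varepsilon)$).* Return to the original instance. Relabel the fit and choose signs so that, for most $i$, $\pi(i)=i$ and $\hat u_{l,i}=u_{l,i}+o(1)$ for all $l\ge2$. Put $\theta_i=\|\hat v_i-v_i\|$.

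Fix $\gamma\in(0,1/2)$, and now let $S$ consist of the $\lceil\gamma r\rceil$ such indices with the largest $\theta_i$. We show that $\min_{i\in S}\theta_i=o(\varepsilon)$. We may assume that this minimum is positive.

By (9) and (3), $K$ has a subspace of dimension $r-o(r)$ whose vectors make angle $o(\varepsilon)$ with $\widehat K$. Its image under $\widehat P$ has codimension $o(r)$ in $\widehat K$, and the vectors of this image make angle $o(\varepsilon)$ with $K$. Moreover $\|\widehat V_S-\bar V_S\|_{\rm F}=o(\sqrt r)$, so only $o(r)$ singular values of $\widehat V_S$ exceed 2. Hence
$$
\|P_K^\perp\widehat V_Sy\|\le o(\varepsilon)\|y\|\quad\text{on a subspace of }\mathbb R^S\text{ of codimension }o(r). \tag{16}
$$

Let $Z$ have columns $(\hat v_i-v_i)/\theta_i$ for $i\in S$, so that $P_K^\perp\widehat V_S=P_K^\perp Z\operatorname{diag}(\theta_i)$. Each column is within $o(1)$ of a unit tangent vector
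$$
z_i^0=\sum_{l\ge2}\xi_{l,i}\otimes w_{l,i},\qquad \xi_{l,i}\perp u_{l,i},\qquad \sum_l\|\xi_{l,i}\|^2=1.
$$
Here $\xi_{l,i}$ occupies mode $l$, and $w_{l,i}$ omits modes $1$ and $l$. Let $Z^0$ have columns $z_i^0$. Put $\omega=\max_l\|W_l^\top W_l\|_{\rm F}^2$, where $W_l$ has columns $w_{l,i}$. By (3), $\omega/r$ is bounded in probability.

The Gram matrix of the $l$-th summands is dominated entrywise, in absolute value, by $W_l^\top W_l$. So the Schatten 4-norm satisfies $\|Z^0\|_{S_4}^4\le C\omega$.

Next fix $l$ and write $a_{ij}=\langle w_{l,i},w_{l,j}\rangle^2$, which is at most $\eta^2$ for $i\ne j$. Then
$$
\sum_j\langle v_j,\xi_{l,i}\otimes w_{l,i}\rangle^2\le\Big\|\sum_{j\ne i}a_{ij}u_{l,j}u_{l,j}^\top\Big\|_{\rm F}\le\eta\Big(1+\sum_{j\ne i}a_{ij}\Big).
$$
Thus $\|V^\top Z^0\|_{\rm F}^2\le C\eta\omega=o(r)$, and
$$
\|P_KZ^0\|_{\rm F}^2\le\|V^\top Z^0\|_{\rm F}^2+\|P_K-VV^\top\|_{\rm F}\|Z^0\|_{S_4}^2=o(r).
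$$

The singular values of $P_K^\perp Z^0$ therefore have squares summing to $|S|-o(r)$ and fourth powers summing to at most $C\omega$. By Cauchy–Schwarz, at least $c|S|^2/\omega$ of them exceed $1/2$. Since $\|Z-Z^0\|_{\rm F}=o(\sqrt r)$, at least $c|S|^2/\omega-o(r)$ singular values of $P_K^\perp Z$ exceed $1/4$. On a subspace of that dimension,
$$
\|P_K^\perp\widehat V_Sy\|\ge\tfrac14\min_{i\in S}\theta_i\,\|y\|.
$$
This subspace meets the one in (16) nontrivially, so $\min_{i\in S}\theta_i=o(\varepsilon)$. Since $\gamma$ was arbitrary, $\theta_i=o(\varepsilon)$ for most $i$.

Repeat Steps 1–5 with modes 1 and 2 exchanged. Both matchings use most fitted terms and both align the mode-3 factors. Since $\eta=o(1)$, they agree at most indices. We have shown that every instance has an injection $\pi$ with
$$
\max_{l\in[d]}\sin\angle(\hat u_{l,\pi(i)},u_{l,i})=o(\varepsilon)\quad\text{for most }i. \tag{17}
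$$

*Step 6 (The weights).* Let $I$ be the set of indices in (17), relabeled so that $\pi(i)=i$. For $i\in I$, write $\widehat{\mathcal T}_i=\lambda_iy_i\otimes\hat v_i$ with $\|\hat v_i-v_i\|=o(\varepsilon)$. Draw fresh independent uniform unit vectors $g_i$, and set
$$
\mathcal T^+=\sum_i\lambda_i(u_{1,i}+g_i)\otimes v_i,\qquad
\widehat{\mathcal T}^+=\widehat{\mathcal T}+\sum_{i\in I}\lambda_ig_i\otimes\hat v_i+\sum_{i\notin I}\lambda_ig_i\otimes v_i.
$$
For $i\in I$, merge the two fitted terms into $\lambda_i(y_i+g_i)\otimes\hat v_i$. The new fit has length $r+o(r)$. The added error has conditional second moment $\sum_{i\in I}\lambda_i^2\|\hat v_i-v_i\|^2=o(\varepsilon^2r)$. The normalized factors of $\mathcal T^+$ are independent and uniform. After padding, this is again an instance with scale $\varepsilon$.

Apply (17) to it. By comparing mode-3 factors as before, its matching is the identity at most indices. So for most $i$ there are scalars $\alpha,\alpha'$ with
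$$
\|y_i-\alpha u_{1,i}\|+\|y_i+g_i-\alpha'(u_{1,i}+g_i)\|=o(\varepsilon)(1+|\alpha|).
$$
Subtracting the two approximations gives
$$
\|(\alpha-\alpha')u_{1,i}+(1-\alpha')g_i\|=o(\varepsilon)(1+|\alpha|).
$$
Since $\langle u_{1,i},g_i\rangle=o(1)$, we get $\alpha=1+o(\varepsilon)$. Hence $y_i=u_{1,i}+o(\varepsilon)$, which proves (8). ∎

### B.3 Proof of Theorem 4.2

Fix a unit vector $z$. With probability $1-o(1)$, every true factor satisfies $|\langle z,u_{l,i}\rangle|\le2\sqrt{d\log p/p}$. On this event, every sum of $r-s$ rank-one tensors has a spurious decomposition of length at most $r$, as follows.

Replace each factor $a$ of each term by $a+Mz$. Every product in the expansion of the resulting discrepancy contains $z$ in some mode. Group these products by the first such mode $l$. Each group is $z$, placed in mode $l$, times a tensor of order $d-1$. That tensor is the sum of its $p^{d-2}$ fibers.

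So at most $s$ rank-one terms cancel the discrepancy, and each has $z$ as a factor. For large $M$, the factors of the other terms are arbitrarily close to $z$ in direction. The decomposition is therefore spurious.

For (a), apply this to $\sum_{i\le r-s}\mathcal T_i$. The squared norm of the omitted sum has mean at most $\kappa^2\lambda^2s$ and variance at most $2\kappa^4\lambda^4s^2/p^d$. It is thus at most $2\kappa^2\lambda^2s$ with probability $1-o(1)$.

For (b), apply it to $\Pi\mathcal Y$, where $\Pi$ projects onto $\mathbb R^p\otimes\operatorname{span}\{v_i:i\le r-s\}$. This space has dimension $p(r-s)\ge pr/2$ almost surely. We have
$$
\|\mathcal Y-\Pi\mathcal Y\|_{\rm F}^2-\|\mathcal E\|_{\rm F}^2=\|\Pi^\perp\mathcal T\|_{\rm F}^2+2\langle\Pi^\perp\mathcal T,\mathcal E\rangle-\|\Pi\mathcal E\|_{\rm F}^2.
$$
With probability $1-o(1)$, the cross term is at most $\|\Pi^\perp\mathcal T\|_{\rm F}^2+\sigma^2pr/8$, and $\|\Pi\mathcal E\|_{\rm F}^2\ge\sigma^2pr/4$. The right side is then at most $4\kappa^2\lambda^2s-\sigma^2pr/8<0$. ∎

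## C Proof of Corollaries

Let $c\le\delta$ be as in Theorem 4.1, and condition on $\mathcal A$. The tensors $\mathcal A(\mathcal Z)$ with $\operatorname{rank}\mathcal Z\le m$ form the image of a polynomial map of degree $d$ in $dpm$ variables. Apply Lemma D.1(c), Dudley's inequality, Gaussian concentration and a union bound over $m$. With probability $1-o(1)$,
$$
\langle\mathcal E,\mathcal A(\mathcal Z)\rangle\le C_0\varsigma\sqrt{pm}\,\|\mathcal A(\mathcal Z)\|_{\rm F}
\quad\text{for all }m\ge1\text{ and }\operatorname{rank}\mathcal Z\le m.
$$
For an admissible fit, put $\Delta=\widehat{\mathcal T}-\mathcal T$. Expanding (2) gives
$$
\tfrac12\|\mathcal A(\Delta)\|_{\rm F}^2\le\varsigma^2p\,\{2C_0^2(r+\hat r)+\tau(r-\hat r)\}.
$$
Take $\tau=2C_0^2(2+c)/c$. Then $\hat r\le(1+c)r$ and $\|\mathcal A(\Delta)\|_{\rm F}^2\le4\tau\varsigma^2pr$.

In regression we use the matrix deviation inequality [20, Section 9.1]. For a standard Gaussian matrix $G$ with $n$ rows and a symmetric set of unit vectors with Gaussian width $w$, it states that $\sup_z|\|Gz\|-\sqrt n|\le C(w+t)$ with probability at least $1-2\exp(-t^2)$. Unit input tensors of rank at most $3r$ have $w\le C\sqrt{rp}$, by Lemma D.1(c). Every output coordinate of $\Delta$ is an input tensor of rank at most $3r$. Summing over these coordinates gives $\|\Delta\|_{\rm F}\le2\|\mathcal A(\Delta)\|_{\rm F}$ when $n\ge Crp$.

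In both models, $\|\Delta\|_{\rm F}\le4\varsigma\sqrt{\tau pr}\le c\lambda\sqrt r$. Theorem 4.1 now gives the matching and its error bound. The existence of the injection gives $\hat r\ge(1-\delta)r$. ∎

## D Proof of Lemmas

**Lemma D.1 (Collisions on a polynomial image).** *Let $F$ be a polynomial map of degree at most $D$ from $\mathbb R^k$ to a Euclidean space, and let $0<t<1$.*

*(a) Suppose that, with probability at least $1/2$, a random vector $X$ satisfies $\|X\|\le R$ and $\operatorname{dist}(X,F(\mathbb R^k))<tR$. If $X'$ is an independent copy, then*
$$
\mathbb E\exp\{-k\|X-X'\|/(tR)\}\ge(c_Dt)^k.
$$

*(b) If the projection of a random vector $Y$ onto some $N$-dimensional subspace has density at most $b^N$, then $\mathbb E\exp(-s\|Y\|)\le(Cb\sqrt N/s)^N$ for all $s>0$.*

*(c) A $t$-separated set of unit vectors in $F(\mathbb R^k)$ has at most $(C_D/t^2)^k$ elements.*

*Proof.* (a) Condition on the stated event for both copies. Choose $Z,Z'\in F(\mathbb R^k)$ within $tR$ of $X,X'$ by the same rule. They are independent, identically distributed, and of norm at most $2R$.

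Take $m=\lceil4\pi k/t\rceil$ independent standard Gaussian linear forms, and record their signs at $(Z,2R)$ and $(Z',2R)$. Warren's theorem [17] states that $m\ge k$ real polynomials of degree at most $D$ in $k$ variables realize at most $(4eDm/k)^k$ sign vectors in $\{\pm1\}^m$. Given the forms, the two sign vectors are independent and identically distributed. They therefore agree with probability at least $(4eDm/k)^{-k}$.

The angle between $(Z,2R)$ and $(Z',2R)$ is at least $\|Z-Z'\|/(4R)$. Each form separates them with probability equal to this angle divided by $\pi$. So, given $Z$ and $Z'$, the sign vectors agree with probability at most $\exp\{-k\|Z-Z'\|/(tR)\}$. Removing the conditioning and using $\|X-X'\|\le\|Z-Z'\|+2tR$ costs a factor of at most $4e^{2k}$.

(b) Use $\int_{\mathbb R^N}e^{-s\|y\|}dy=N!\,s^{-N}\operatorname{vol}(B^N)$ and $\operatorname{vol}(B^N)\le(2\pi e/N)^{N/2}$, where $B^N$ is the unit ball.

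(c) Apply (a) to the uniform law on $M$ such vectors, with $R=1$ and parameter $t'=c't^2$. This gives $(c_Dt')^k\le1/M+\exp(-kt/t')$. For small $c'$, the last term is at most half the left side. ∎

**Lemma D.2 (Entropy of polynomial families of subspaces).** *Let $f_1,\dots,f_m$ be polynomial maps of degree at most $D$ from $\mathbb R^k$ to a Euclidean space, and let $0<t<1$. Consider the projectors onto the $m$-dimensional spaces of the form $\operatorname{span}\{f_1(z),\dots,f_m(z)\}$. They can be covered by $\exp\{H(k+m)\}$ Frobenius balls of diameter $t\sqrt m$, where $H$ depends only on $D$ and $t$.*

*Proof.* It suffices to bound the size $M$ of a family $P_1,\dots,P_M$ with pairwise distances at least $t\sqrt m/2$.

Let $q=\lceil32k/(t^2m)\rceil$. Let $\Xi$ be a standard Gaussian matrix with $q$ rows, let $a$ be uniform on $[M]$, and put $X=\Xi P_a$. The rows of $X$ are linear combinations of the $f_j(z)$ for one $z$. So $X$ lies in the image of a polynomial map of degree $D+1$ in
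$$
k'=k+qm\le(1+t^2/32)qm
$$
variables. Also $\|X\|_{\rm F}\le R:=2\sqrt{qm}$ with probability at least $3/4$.

For $a\ne b$, the principal angles between the two subspaces satisfy $\sum_i\sin^2\vartheta_i\ge t^2m/8$. At least $t^2m/16$ of them have $\sin^2\vartheta_i\ge t^2/16$. The nonzero eigenvalues of $P_a+P_b$ are the nonzero numbers among $1\pm\cos\vartheta_i$. Thus the covariance of $\Xi P_a-\Xi'P_b$ has $N$ eigenvalues of size at least $t^2/32$, where $(1+t^2/16)qm\le N\le2qm$.

Parts (a) and (b) of Lemma D.1 give, for every $s\in(0,1)$,
$$
(cs)^{k'}\le1/M+(Cs/t)^N.
$$
Since $N-k'\ge t^2qm/32$, we can choose $s$, depending only on $D$ and $t$, so that the last term is at most half the left side. Then $M\le2(cs)^{-k'}$. Finally, $k'\le33k/t^2+m$. ∎

**Lemma D.3 (A dimension-free density point).** *For $H\ge1$ and $0<t<1$, there are $\rho_0,k_0>0$ with the following property. Let $k\ge k_0$, and let $\mathcal B\subseteq\{x\in\mathbb R^k:\|x\|\le2\sqrt k\}$ have standard Gaussian measure at least $e^{-Hk}$. Then there are $x\in\mathcal B$ and $\rho\in[\rho_0,t]$ such that*
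$$
\mathbb E\operatorname{dist}(x+\rho g,\mathcal B)\le t\rho\sqrt k,\qquad g\sim\mathcal N(0,I_k).
$$

*Proof.* Let $J=\lceil32(H+3)/t^2\rceil$. For $j\ge1$, put $\rho_j=(t/8)^j$ and $s_j^2=\rho_j^2-\rho_{j+1}^2$. Take $\rho_0=\rho_J$, and suppose the conclusion fails.

Start a Brownian motion at $x$, and let $y_j$ be its position at time $\rho_j^2$. The function $\psi_j(y)=\mathbb E\operatorname{dist}(y+s_jg,\mathcal B)$ is 1-Lipschitz. For $x\in\mathcal B$ and $j\le J$, the assumed failure at scale $(\rho_j^2+s_j^2)^{1/2}$ gives $\mathbb E\psi_j(y_j)\ge t\rho_j\sqrt k$.

Let $\Omega$ be the event that $\|y_1\|\le3\sqrt k$ and that, for every $j\le J$,
$$
\psi_j(y_j)\ge t\rho_j\sqrt k/2,\qquad \operatorname{dist}(y_{j+1},\mathcal B)\le2\rho_{j+1}\sqrt k=t\rho_j\sqrt k/4.
$$
For large $k$, Gaussian concentration gives $\mathbb P_x(\Omega)\ge1/2$ for every $x\in\mathcal B$.

Now integrate $\mathbb P_x(\Omega)$ over $x\in\mathbb R^k$ with respect to Lebesgue measure. By translation invariance, we may instead integrate over $y_1$ and generate $y_{j+1}=y_j+s_jg_j$, with independent standard Gaussians $g_j$.

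Given $y_j$, the mean of $\operatorname{dist}(y_{j+1},\mathcal B)$ is then $\psi_j(y_j)$. If the first condition at level $j$ holds, Gaussian concentration bounds the conditional probability of the second by $\exp(-t^2k/32)$. Therefore
$$
\tfrac12\operatorname{vol}(\mathcal B)\le\operatorname{vol}\{y:\|y\|\le3\sqrt k\}\,\exp(-Jt^2k/32).
$$
The Gaussian density is at most $(2\pi)^{-k/2}$. So $\mathcal B$ has Gaussian measure at most $2(9e)^{k/2}e^{-(H+3)k}<e^{-Hk}$, a contradiction. ∎
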